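\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\hth}{\widehat\theta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{Exactly Gaussian sequential estimation for autoregressive models and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gaussian autoregression of order $p$ with unit noise variance and zero initial values. We prove that there is a randomized sequential estimator whose error has exactly a prescribed normal law for every coefficient vector $\theta\in\R^p$. No such estimator can stop before the observed information matrix exceeds the inverse of the prescribed covariance. As the covariance shrinks, the least possible ratio of the duration to this time is, in probability and for almost every $\theta$, an explicit number $\kappa(\theta)\in[1,2]$. It equals $1$ unless stable and explosive roots coexist, and the bound $2$ is sharp. The upper bound also covers many models with unit roots; for $p=2$ it holds everywhere except at three points. For $p=2$ we show in addition that the corresponding ratio for estimators with predictable weights is unbounded in $\theta$.
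\end{abstract}

{\bf AMS Subject Classification:} primary 62L12, 62M10; secondary 62B15.

\section{Introduction}

The autoregressive model of order $p$ is defined by
\begin{equation}\label{model}
y_k=\theta^\top X_k+\xi_k,\qquad X_k=(y_{k-1},\dots,y_{k-p})^\top,\qquad k\ge1,
\end{equation}
where $\theta\in\R^p$ is unknown. Throughout, $y_k=0$ for $k\le0$ and the $\xi_k$ are i.i.d.\ $\cN(0,1)$. Stability is not assumed.

For $p=1$, Borisov and Konev \cite{BK} stop when $\sum y_{k-1}^2$ reaches a level $H$, and reduce the weight of the last observation. The error is then a martingale whose quadratic characteristic is at most $1/H$. If the missing variance is supplied by an independent normal variable, the error is exactly $\cN(0,1/H)$, whatever the value of $\theta$. The continuous time version is due to Novikov \cite{No}, and uniform asymptotic normality is studied in \cite{LS,SS}.

Arkoun \cite{Ar} and Arkoun and Pergamenchtchikov \cite{AP} apply this device locally to a varying coefficient. It gives them the Gaussian tail bounds needed for adaptation, and by choosing $H$ from a pilot sample they show in \cite{AP} that no asymptotic efficiency is lost. Their model has order one and their estimator is locally constant, so one parameter is estimated at a time. This leads to the question treated here. When there are several parameters, can the dependent sample still be exchanged for one Gaussian observation of $\theta$, and at what cost? We study it for constant coefficients.

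For $p\ge2$, estimators with a prescribed bound on the mean square error are given in \cite{KP,KL}. Asymptotic normality of sequential least squares is proved in \cite{GK04} for stable models and in \cite{GK10} for unstable models of order two. Closest to our problem are the non-asymptotic results of \cite{KV,KN}. Konev and Nazarenko \cite{KN} construct, for any $\theta$, an estimator whose error becomes exactly normal after multiplication by a random matrix. Constructions of this kind rest on predictable weights, as do the debiasing methods of \cite{DM,KD}. To our knowledge, for $p\ge2$ neither the existence of an estimator with a prescribed normal error nor its minimal duration was known.

In this paper we prove existence and find the minimal duration to first order, for almost every $\theta$. The answer is not always determined by the Fisher information. For example, if $p=2$ and the roots are $\mu$ and $\rho$ with $|\mu|<1<|\rho|$, exact normality multiplies the sample size by
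$$
\left(1-\frac{(1-\mu^2)\ln|\rho|}{(\rho-\mu)^2}\right)^{-1}\le2 .
$$
For predictable weights the factor is at least $(\rho-\mu)^2/(1-\mu\rho)^2$, again for almost every $(\mu,\rho)$.

Section~\ref{sec:sp} describes the procedure and Section~\ref{sec:mr} states the results. Sections~\ref{sec:ls} and~\ref{sec:st} study the least squares estimator and the stopping time. Section~\ref{sec:pr} contains the proofs of the theorems, and Section~\ref{sec:nu} some numerical values. Two auxiliary lemmas are proved in the appendix.

\section{Sequential procedures}\label{sec:sp}

\subsection{Main conditions}

We write $|v|_B^2=v^\top Bv$, and $\preceq$ for the order of quadratic forms. The letter $C$ denotes constants which may change from line to line. Put
$$
G_n=\sum_{k=1}^nX_kX_k^\top,\qquad \hth_n=G_n^{-1}\sum_{k=1}^nX_ky_k\qquad(n>p).
$$
The density $L_\theta$ of $(y_1,\dots,y_n)$ satisfies
\begin{equation}\label{lik}
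L_\theta=L_{\hth_n}\exp\bigl(-|\theta-\hth_n|^2_{G_n}/2\bigr).
\end{equation}
Fix a positive definite matrix $Q$. For $H\ge3$ let $\phi_\theta$ be the density of $\cN(\theta,(HQ)^{-1})$, and let
$$
t_H=\inf\{n:\ G_n\succeq HQ\}.
$$
The $\sigma$-field $\cF_n$ is generated by $y_1,\dots,y_n$ and by auxiliary random variables independent of the noise. A {\em plan} is a stopping time $\tau$ together with an $\cF_\tau$-measurable estimator $\theta^*$. We call it {\em $H$-Gaussian} if, for every $\theta\in\R^p$,
$$
\P_\theta(\tau<\infty)=1\qquad\text{and}\qquad\theta^*\sim\cN(\theta,(HQ)^{-1})\ \text{ under }\P_\theta .
$$

For a vector $v$ put $v(z)=v_1z^{p-1}+\dots+v_p$. The characteristic polynomial is $f_\theta(z)=z^p-\theta(z)$. A root is {\em stable}, {\em unit} or {\em explosive} if its modulus is less than, equal to or greater than one. We set $\Theta_*=\Theta_1\cup\Theta_2\cup\Theta_3$, where
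\begin{itemize}
\item $\theta\in\Theta_1$ if there is a stable root and all unit and explosive roots are simple;
\item $\theta\in\Theta_2$ if there is no stable root, all roots are simple, and the unit roots consist of one real root or one conjugate pair;
\item $\theta\in\Theta_3$ if all roots are explosive.
\end{itemize}
The complement of $\Theta_*$ has Lebesgue measure zero. For $p=2$ it consists of the three vertices of the stability triangle.

Let $\theta\in\Theta_1$ and let $\rho_1,\dots,\rho_q$ be its unit and explosive roots. Denote by $\cL=\cL(\theta)$ the affine space of all $\theta'$ such that $f_{\theta'}$ vanishes at $\rho_1,\dots,\rho_q$. For $\theta'\in\cL$ let $m_i\ge1$ be the multiplicity of $\rho_i$ as a root of $f_{\theta'}$, and put
$$
\cI(\theta')=\frac1{2\pi}\int_0^{2\pi}\left|\frac{f_{\theta'}}{f_\theta}(e^{i\omega})-1\right|^2d\omega,
\qquad
J(\theta')=\sum_{i=1}^q\Bigl(1-\frac1{m_i}\Bigr)\ln|\rho_i| .
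$$
With infima over $\theta'\in\cL\setminus\{\theta\}$, we define
\begin{equation}\label{kappa}
\gamma(\theta)=\inf\frac{\cI(\theta')}{|\theta'-\theta|_Q^2},\qquad
\gamma_*(\theta)=\inf\frac{\cI(\theta')-2J(\theta')}{|\theta'-\theta|_Q^2},\qquad
\kappa(\theta)=\frac{\gamma(\theta)}{\gamma_*(\theta)} .
\end{equation}
On $\Theta_2\cup\Theta_3$ we put $\kappa(\theta)=1$.

\subsection{First stage}\label{sec:first}

A {\em kernel} at a stopping time $\sigma$ is a function $k(x)\ge0$ of $x\in\R^p$ and of the information available at $\sigma$, jointly measurable, with $\int k\,dx\le1$. To apply it means to stop with probability $\int k\,dx$, and in that case to draw $\theta^*$ from the density proportional to $k$. Fresh auxiliary variables are used for this. The output then has the subprobability density $\E_\theta k(x)$. Put
$$
\ell=\ln H,\qquad\eta=\ell^{-1/4},\qquad r=\ell^2/\sqrt H .
$$
A kernel is {\em admissible at level $c\ge1$} if it depends only on $x$ and $y_1,\dots,y_{t_{cH}}$, is bounded by $H^p$, and satisfies
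\begin{equation}\label{dom}
\E_\theta k(x)\le\phi_\theta(x)\qquad\text{for all }\theta,x\in\R^p .
\end{equation}
For each grid point $u\in r\mathbb Z^p$ let $c_u$ be the least level in $\{1+j\eta:j\ge0\}$ at which there is an admissible kernel $k_u$ with
$$
\E_\theta\int k_u\,dx\ge1-\eta\qquad\text{whenever }|\theta-u|_\infty\le r .
$$
Fix such a kernel. If there is no such level, take $c_u=1$ and $k_u=0$. These choices do not depend on the data.

The functions $\chi_u(x)=\prod_i(1-|x_i-u_i|/r)_+$ sum to one. We observe until $t_H$, choose $u$ with probability $\chi_u(\hth_{t_H})$, continue until $t_{c_uH}$, and apply the kernel
$$
(1-\eta)\,k_u(x)\min\bigl\{1,\chi_u(x)/\chi_u(\hth_{t_H})\bigr\}.
$$
By \eqref{dom}, the density of the output is
\begin{equation}\label{first}
(1-\eta)\sum_u\E_\theta\,k_u(x)\min\{\chi_u(\hth_{t_H}),\chi_u(x)\}\le(1-\eta)\phi_\theta(x).
\end{equation}

\subsection{Further stages}

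If the first stage does not stop, we continue so as to supply the missing part of $\phi_\theta$. The idea of filling a target law from below in stages comes from the Bernoulli factory of Keane and O'Brien \cite{KO}.

\begin{lemma}\label{complete}
Let $k$ be a bounded kernel at a stopping time which is a.s.\ finite under every $\P_\theta$. Assume that $\E_\theta k(x)\le(1-\eta)\phi_\theta(x)$ for all $\theta,x$ and some $\eta>0$. Then, on the event that $k$ does not stop, sampling can be continued so that the resulting plan is $H$-Gaussian.
\end{lemma}

The proof is in the appendix. We denote by $(\tau_H^*,\theta_H^*)$ the plan obtained from \eqref{first} and this lemma.

\section{Main results}\label{sec:mr}

\subsection{Exactly Gaussian estimation}

We begin with the lower bounds. They apply to arbitrary randomized plans.

\begin{theorem}\label{th1}
Every $H$-Gaussian plan satisfies $\tau\ge t_H$ $\P_\theta$-a.s., for every $\theta\in\R^p$.
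\end{theorem}

\begin{theorem}\label{th2}
For each integer $H\ge3$ let $\tau_H$ be the duration of an $H$-Gaussian plan. Then for Lebesgue almost every $\theta$ and every $c<\kappa(\theta)$,
$$
\lim_{H\to\infty}\P_\theta(\tau_H\le c\,t_H)=0 .
$$
\end{theorem}

One family of plans attains both bounds.

\begin{theorem}\label{th3}
The plan $(\tau_H^*,\theta_H^*)$ is $H$-Gaussian. For every $\theta\in\Theta_*$ and every $c>\kappa(\theta)$,
\begin{equation}\label{up1}
\lim_{H\to\infty}\P_\theta(\tau_H^*\le c\,t_H)=1 .
\end{equation}
Moreover, for every $\theta\in\R^p$,
\begin{equation}\label{up2}
\lim_{H\to\infty}\P_\theta\bigl(\tau_H^*\le t_{H\ln^2H}\bigr)=1 .
\end{equation}
\end{theorem}

On $\Theta_1$ we have $t_H/H\to1/\gamma(\theta)$ in probability (Proposition~\ref{local}). So the minimal sample size is $H/\gamma_*(\theta)$ to first order, at almost every point of $\Theta_1$.

\begin{proposition}\label{two}
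We have $1\le\kappa\le2$ on $\Theta_*$, and $\kappa(\theta)=1$ unless $\theta$ has both a stable and an explosive root. If $p=2$ and the roots satisfy $|\mu|<1<|\rho|$, then for every $Q$
\begin{equation}\label{k2}
\kappa(\theta)=\left(1-\frac{(1-\mu^2)\ln|\rho|}{(\rho-\mu)^2}\right)^{-1}.
\end{equation}
The supremum of this expression is $2$.
\end{proposition}

\begin{remark}\rm
The term $J$ has a geometric origin. Let $p=2$. A sample of size $n$ determines $\rho$ to within about $|\rho|^{-n}$. The parameters having the root $\rho$ form a line, and these lines are tangent to the parabola of double roots. Hence about $|\rho|^{n/2}$ distinguishable lines pass within $|\rho|^{-n}$ of a single point of the parabola. At that point the probabilities of imitating these models add up, and their sum must fit into the tail of the prescribed normal law.
\end{remark}

\begin{remark}\rm
Theorem~\ref{th3} is an existence theorem, and the plan is not offered as a practical algorithm. Its duration is controlled in probability; we prove no bound on its mean. Outside $\Theta_*$ the plan is still exactly Gaussian, but \eqref{up2} is our only bound on its duration.
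\end{remark}

\subsection{Predictable weights}

The direct analogue of the estimators in \cite{BK,AP} uses $\cF_{k-1}$-measurable vectors $W_k\in\R^p$, equal to zero after a finite stopping time $\tau$, such that a.s.\ under every $\P_\theta$
\begin{equation}\label{pred}
\sum_kW_kW_k^\top\preceq I,\qquad K^\top K\succeq HQ,\qquad\text{where }K=\sum_kW_kX_k^\top .
\end{equation}
The estimator is $\theta^*=K^{-1}\sum W_ky_k$. By the first condition, $K(\theta^*-\theta)$ can be completed to a standard normal vector (Lemma~\ref{gauss}). The second condition guarantees the accuracy.

\begin{theorem}\label{th4}
Let $p=2$, and for each integer $H\ge3$ let $\tau_H$ be the duration of a procedure satisfying \eqref{pred}. For almost every $\theta$ with roots $|\mu|<1<|\rho|$ and every $c<(\rho-\mu)^2/(1-\mu\rho)^2$,
$$
\lim_{H\to\infty}\P_\theta(\tau_H\le c\,t_H)=0 .
$$
\end{theorem}

\section{Properties of $\hth_n$}\label{sec:ls}

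Write $X_{k+1}=AX_k+e_1\xi_k$, where $A=A_\theta$ is the companion matrix, and put
$$
V_n=V_n(\theta)=\sum_{k=0}^{n-2}A^ke_1e_1^\top(A^k)^\top .
$$
The matrix $(e_1,Ae_1,\dots,A^{p-1}e_1)$ is triangular with unit diagonal, so $V_n$ is positive definite for $n>p$. The next bound combines the method of mixtures \cite{PLS} with two-sided bounds on $G_n$, as is done in \cite{SR}. We need its constant to be free of $\theta$.

\begin{proposition}\label{unif}
There is a constant $C=C(p)$ such that, for all $\theta\in\R^p$ and $x\ge0$, with $\P_\theta$-probability at least $1-Ce^{-x}$ we have for all $n>p$
$$
(ne^x)^{-C}V_n\preceq G_n\preceq(ne^x)^CV_n,\qquad|\hth_n-\theta|^2_{G_n}\le C(\ln n+x).
$$
\end{proposition}

\begin{proof}
Fix $n$ and put $s=e^{-x}n^{-2}$. Since $X_k=\sum_{j<k}A^{k-1-j}e_1\xi_j$, the triangle inequality gives $G_n\preceq(\sum_{j<n}|\xi_j|)^2V_n$. By Markov's inequality, $G_n\preceq s^{-4}V_n$ outside an event of probability $s$.

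For fixed $\xi_2,\xi_3,\dots$, the function $\det(V_n^{-1}G_n)$ is a monic polynomial of degree $2p$ in $\xi_1$. It can be less than $s^{2p}$ only if $\xi_1$ is within $s$ of one of its roots, which has probability at most $2ps$. Outside these two events, all eigenvalues of $V_n^{-1}G_n$ lie in $[s^{6p},s^{-4}]$.

Put $V=s^{6p}V_n$ and $M=\sum_{k\le n}X_k\xi_k$. Integrating $L_{\theta'}/L_\theta$ over $\theta'\sim\cN(\theta,V^{-1})$, we get
$$
\E_\theta\,\det(I+V^{-1}G_n)^{-1/2}\exp\bigl(M^\top(V+G_n)^{-1}M/2\bigr)=1 .
$$
So, outside a third event of probability $s$,
$$
|\hth_n-\theta|_{G_n}^2\le2M^\top(V+G_n)^{-1}M\le4\ln(1/s)+2\ln\det(I+V^{-1}G_n)\le C\ln(1/s).
$$
It remains to sum the probabilities over $n$.
\end{proof}

Let $\Xi_k=(\xi_{k-1},\dots,\xi_{k-p})^\top$, with $\xi_k=0$ for $k\le0$. Then $\Xi_k=X_k-\sum_j\theta_jX_{k-j}$, and therefore (cf.\ \cite{LW})
\begin{equation}\label{linear}
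G_n\succeq(1+|\theta|_1)^{-2}\sum_{k\le n}\Xi_k\Xi_k^\top .
\end{equation}
Hence $\liminf\lambda_{\min}(G_n)/n>0$ and $t_H=O(H)$ a.s. By Chebyshev's inequality we also have $\P_\theta(t_{H\ell^2}>H^2)=O(1/H)$, uniformly on bounded sets.

Now let $\theta_0\in\Theta_1\cup\Theta_2$. In a neighbourhood of $\theta_0$ its unit and explosive roots extend to smooth functions $\rho_i=\rho_i(\theta)$, $i\le q$. We have $f_\theta=a_\theta\prod_i(z-\rho_i)$, where $a_\theta$ has only stable roots. We use the decomposition into components of \cite{LW,CW}. Let $Y_k\in\R^{p-q}$ be the regressor of the autoregression with polynomial $a_\theta$ driven by $\xi$, and let
$$
g^i_1=0,\qquad g^i_{k+1}=\rho_ig^i_k+\xi_k .
$$
The partial fraction expansion of $v(z)/f_\theta(z)$ gives
\begin{equation}\label{pf}
v^\top X_k=\tilde v^\top Y_k+\sum_i\frac{v(\rho_i)}{f_\theta'(\rho_i)}\,g^i_k .
\end{equation}
Here $v\mapsto(\tilde v,(v(\rho_i))_i)$ is an invertible linear map of $\mathbb C^p$ depending smoothly on $\theta$.

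\begin{lemma}\label{shape}
Put $\Lambda_i=\max(1,|\rho_i(\theta)|)^n$. Uniformly in $\theta$ near $\theta_0$, $n>p$ and $v\in\mathbb C^p$,
$$
\frac1C\le\frac{v^*V_nv}{|v|^2+\sum_i|v(\rho_i)|^2\Lambda_i^2}\le Cn .
$$
Consequently $C^{-1}\le\det V_n/\prod_i\Lambda_i^2\le Cn^p$.
\end{lemma}

\begin{proof}
The upper bound is \eqref{pf} applied to the input $\xi=(1,0,0,\dots)$. For the lower bound, note first that $V_n\succeq V_{p+1}\succeq I/C$. Next, the eigenvector $w=(\rho_i^{p-1},\dots,1)^\top$ of $A$ is a bounded linear combination of $e_1,\dots,A^{p-1}e_1$. So $\rho_i^{n-p-1}v(\rho_i)=v^\top A^{n-p-1}w$ is a bounded combination of $p$ of the numbers $v^\top A^ke_1$, $k\le n-2$. The bound on the determinant follows because the functionals $v(\rho_i)$ are linearly independent.
\end{proof}

\section{Properties of the stopping time $t_H$}\label{sec:st}

Fix $\theta_0\in\Theta_1\cup\Theta_2$. In this section $\cL$, $\cI$ and $J$ refer to $\theta_0$, and constants may depend on it. We first consider parameters close to $\theta_0$.

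\begin{proposition}\label{local}
There are $\delta>0$ and a matrix $0\preceq D\preceq Q^{-1}$ with the following property. For large $H$ and $|\theta-\theta_0|\le\ell^6/\sqrt H$ one can define $\zeta\sim\cN(0,D)$ such that, with $\P_\theta$-probability at least $1-\exp(-H^\delta)$,
$$
\|HG_{t_H}^{-1}-D\|\le H^{-\delta},\qquad|\sqrt H(\hth_{t_H}-\theta)-\zeta|\le H^{-\delta},
$$
and in addition $|t_H/H-1/\gamma(\theta_0)|\le H^{-\delta}$ if $\theta_0\in\Theta_1$, while $t_H\le H^{0.6}$ if $\theta_0\in\Theta_2$. For $\theta_0\in\Theta_1$,
\begin{equation}\label{Dinv}
\lim_{\e\downarrow0}|\theta'-\theta_0|^2_{(D+\e I)^{-1}}=
\begin{cases}\cI(\theta')/\gamma(\theta_0),&\theta'\in\cL,\\+\infty,&\theta'\notin\cL.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Write $\langle g,h\rangle_n=\sum_{k\le n}g_k\bar h_k$ and $\|g\|_n^2=\langle g,g\rangle_n$. We single out the least informative component $Z_k=R_\theta X_k\in\R^d$.
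\begin{itemize}
\item If $\theta_0\in\Theta_1$, let $Z_k=Y_k$ and $N_n=n$, and let $\Gamma$ be the stationary covariance of $Y_k$ at $\theta_0$.
\item If $\theta_0\in\Theta_2$, let $g=g^i$ correspond to a unit root of $\theta_0$. Let $Z_k=g_k$ if the root is real and $Z_k=(\mathrm{Re}\,g_k,\mathrm{Im}\,g_k)^\top$ otherwise. Put $N_n=\|g\|_n^2$ and $\Gamma=I/d$.
\end{itemize}
With $R=R_{\theta_0}$ we set
$$
\gamma=\min_{w\ne0}\frac{w^\top\Gamma w}{|R^\top w|_Q^2},\qquad D=\gamma R^\top\Gamma^{-1}R,
$$
so that $\|Q^{1/2}DQ^{1/2}\|=1$. In the first case \eqref{pf} shows that $\cL=\{\theta_0+R^\top w\}$ and $\cI(\theta_0+R^\top w)=w^\top\Gamma w$. This gives $\gamma=\gamma(\theta_0)$ and \eqref{Dinv}. We call $n$ {\em relevant} if $H/(2\gamma)\le N_n\le2H/\gamma$, and write $G_n^Z=\sum_{k\le n}Z_kZ_k^\top$.

Let $\beta=0.01$. We work on the event where Proposition~\ref{unif} holds with $x=H^\beta$, where
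$$
|\xi_m|\le H^{\beta/2},\qquad\bigl|\|\xi\|_m^2-m\bigr|\le H^\beta\sqrt m\qquad(m\le H^2),
$$
and where, in the first case, $\|G_n^Z-n\Gamma\|\le H^{1/2+\beta}$ for relevant $n$. In that case the entries of $G_n^Z$ are Gaussian quadratic forms of bounded operator norm, and $\E_\theta G^Z_n=n\Gamma+O(\ell^6\sqrt H)$. So, by the exponential inequality for such forms, the event has the required probability. On it, every linear combination $h$ of the coordinates of $X$ satisfies $|\langle h,\xi\rangle_m|\le H^\beta\|h\|_m$ for $m\le H^2$. Indeed, $|\hth_m-\theta|_{G_m}$ is the length of the projection of $\xi$ on their span.

{\em Step 1: unit roots.} Summing the recursions gives
\begin{equation}\label{id}
g^i_{m+1}\bar g^j_{m+1}=(\rho_i\bar\rho_j-1)\langle g^i,g^j\rangle_m+\rho_i\langle g^i,\xi\rangle_m+\bar\rho_j\langle\xi,g^j\rangle_m+\|\xi\|_m^2 .
\end{equation}
If $g=g^i$ corresponds to a unit root of $\theta_0$, it follows that for $m\le n\le H^2$
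\begin{equation}\label{unit}
\bigl||g_{m+1}|^2-m\bigr|\le H^{\beta-1/2}\|g\|_n^2+CH^\beta(\|g\|_n+\sqrt n).
\end{equation}

Let $\theta_0\in\Theta_1$ and let $n$ be relevant. If $\|g\|_n^2\le H^{5/4}$, the right side of \eqref{unit} is $o(n)$. Then $\|g\|_n^2\sim n^2/2$, a contradiction. Hence $\|g\|_n^2>H^{5/4}$, and \eqref{unit} yields $\max_{m\le n+1}|g_m|\le CH^{-1/8}\|g\|_n$. By \eqref{id}, the sequences belonging to two different unit roots have sample correlation $O(H^{-1/8})$. The identity \eqref{id} also holds with $g^j$ replaced by $Y$ and $\rho_j$ by the stable companion matrix. Since $|Y_m|\le H^\beta$, it gives $|\sum_{k\le n}g_kY_k|\le C(H^\beta\|g\|_n+H)$. So the correlations between $g$ and $Z$ are $O(H^{-1/8})$ too.

Let $\theta_0\in\Theta_2$. The same contradiction, at $n=[H^{0.6}]$, shows that $N_n\le2H/\gamma$ implies $n<H^{0.6}$. For such $n$, \eqref{unit} gives $\max_{m\le n+1}|g_m|^2\le2H^{0.6}$. In particular $n\ge H^{0.39}$ for relevant $n$. For a conjugate pair, \eqref{id} gives $\sum_{k\le n}g_k^2=O(H^{0.6})$.

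In both cases $G_n^Z=N_n\Gamma+O(H^{0.6})$ for relevant $n$, and $N_n$ crosses the relevant range in steps of size $O(H^{0.6})$.

{\em Step 2: explosive roots.} Let $h=\sum\alpha_ig^i$, the sum being over the explosive roots of $\theta_0$, and let $n$ be relevant. Proposition~\ref{unif} and Lemma~\ref{shape} give $|\alpha|\le e^{-n/C}\|h\|_n$. Solving the recursions backwards, we find
$$
h_k=\sum\alpha_ig^i_n\,\rho_i^{-(n-k)}+O(|\alpha|H^\beta),\qquad k\le n .
$$
On the span of the decaying sequences $(\rho_i^{-j})_{0\le j<n}$ the $l^1$ and $l^2$ norms are equivalent, uniformly in $n$ and $\theta$. Therefore $\sum_{k\le n}|h_k|\le C\|h\|_n$. By the bounds on the maxima in Step 1, $h$ has correlation $O(H^{-1/8})$ with $Z$ and with the unit root sequences.

{\em Step 3: inversion.} Divide the coordinates into blocks: $Z$, each remaining unit root, and all explosive roots together. Let $\widetilde G$ be their Gram matrix at a relevant $n$, and $\Delta$ its block diagonal part. We have shown that $\Delta^{-1/2}\widetilde G\Delta^{-1/2}=I+O(H^{-1/8})$, and that all blocks except the first exceed $H^{5/4}I$. Using $|\hth_n-\theta|_{G_n}\le H^\beta$, we obtain
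\begin{align*}
HG_n^{-1}&=\frac H{\gamma N_n}D+O(H^{-1/8}),\\
\sqrt H(\hth_n-\theta)&=\frac{\sqrt H}{N_n}R^\top\Gamma^{-1}\sum_{k\le n}Z_k\xi_k+O(H^{\beta-1/8}).
\end{align*}
Since $G_n$ increases, the first relation shows that $t_H$ is relevant and that
\begin{equation}\label{Nt}
N_{t_H}=H/\gamma+O(H^{7/8}).
\end{equation}

Finally, apply Lemma~\ref{gauss} with $S=(1+H^{-1/9})H\Gamma/\gamma$ and $W_k=Z_k\one\{k\le t_H,\ G_k^Z\preceq S\}$. It gives a vector $M\sim\cN(0,S)$. On our event, if the auxiliary normal vector has norm at most $H^\beta$, then $M=\sum_{k\le t_H}Z_k\xi_k+O(H^{4/9+\beta})$. The vector $\zeta=\gamma\,(H+H^{8/9})^{-1/2}R^\top\Gamma^{-1}M$ has the required properties.
\end{proof}

Next we bound the probability that a distant parameter imitates $\theta_0$. This is where $\kappa$ enters.

\begin{proposition}\label{far}
Let $c>\kappa(\theta_0)$ and $\sigma=t_{cH}$. There are $c_1>1$ and events $\cA$, determined by $y_1,\dots,y_\sigma$, such that for large $H$ we have $|\hth_\sigma-\theta_0|\le Cr$ on $\cA$ and
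\begin{align}
\P_\theta(\cA)&\ge1-C/H&&\text{if }|\theta-\theta_0|_\infty\le2r,\label{in}\\
\P_\theta(\cA)&\le\exp\bigl(-c_1H|\theta-\theta_0|_Q^2/2\bigr)&&\text{if }|\theta-\theta_0|\ge\ell^5/\sqrt H .\label{out}
\end{align}
\end{proposition}

\begin{proof}
Write $G=G_\sigma$ and $\hth=\hth_\sigma$. Put $n_H=(1+1/\ell)cH/\gamma(\theta_0)$ if $\theta_0\in\Theta_1$, and $n_H=H^{2/3}$ otherwise. Let $\cA$ be the event that $\sigma\le n_H$, that $cHG^{-1}\preceq D+I/\ell$, and that some $\vartheta$ with $|\vartheta-\theta_0|_\infty\le2r$ satisfies
$$
|\hth-\vartheta|_G\le\ell,\qquad e^{-\ell^2}V_\sigma(\vartheta)\preceq G\preceq e^{\ell^2}V_\sigma(\vartheta).
$$
Then $|\hth-\theta_0|\le Cr$ on $\cA$. The bound \eqref{in} follows from Propositions~\ref{local} and~\ref{unif}, with $x=\ell$ and $\vartheta=\theta$.

Let $\theta\in\R^p$ and put $T=|\theta-\hth|_G$. On $\cA$ write $\Lambda_i=\max(1,|\rho_i(\vartheta)|)^\sigma$. Then $\Lambda_i\le\bar\Lambda_i:=(|\rho_i(\theta_0)|+Cr)^{n_H}$. Lemma~\ref{shape} at $\vartheta$, with $v=\vartheta-\theta$, gives
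\begin{equation}\label{root}
|f_\theta(\rho_i(\vartheta))|\,\Lambda_i\le e^{\ell^2}(1+T).
\end{equation}
Let $\mathcal E=\{\theta':|\theta'-\hth|_G\le1\}$. This ellipsoid lies within $Cr$ of $\theta_0$. Since the roots are simple, \eqref{root} applied to $\theta'\in\mathcal E$ yields $|\rho_i(\theta')-\rho_i(\vartheta)|\Lambda_i\le Ce^{\ell^2}$. On bounded sets $|f_\theta'|\le C(1+|\theta|)\le C(1+T)$. So \eqref{root} remains true, up to a constant, with $\rho_i(\theta')$ in place of $\rho_i(\vartheta)$. By Lemma~\ref{shape}, for every $\theta'\in\mathcal E$,
$$
\sqrt{\det G}\le e^{C\ell^2}\prod_i\Lambda_i\le e^{C\ell^2}(1+T)^p\,\Psi(\theta'),\qquad
\Psi(\theta')=\prod_i\min\Bigl(\bar\Lambda_i,\frac1{|f_\theta(\rho_i(\theta'))|}\Bigr).
$$
The function $\Psi$ is not random. By \eqref{lik}, $L_\theta\le Ce^{-T^2/2}\sqrt{\det G}\int_{\mathcal E}L_{\theta'}\,d\theta'$. Integrating over $\cA\cap\{\sigma=n\}$ and summing over $n$, we obtain
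\begin{equation}\label{key}
\P_\theta(\cA)\le e^{C\ell^2}\,U(\theta)\,\sup_\cA\,(1+T)^pe^{-T^2/2},\qquad U(\theta)=\int_{|\theta'-\theta_0|\le Cr}\Psi(\theta')\,d\theta' .
\end{equation}

We always have $\ln U\le Cn_H$. Suppose that $\theta\to\bar\theta$, and that each $\rho_i(\theta_0)$ is a root of $f_{\bar\theta}$ of multiplicity $m_i\ge1$. Near $\rho_i(\theta_0)$ the set $\{|f_\theta|<1/t\}$ is then covered by $m_i$ discs of radius $Ct^{-1/m_i}$. As coordinates of $\theta'$ take the coefficients of $a_{\theta'}$, the real $\rho_i$, and the $\rho_i$ in the upper half plane. A real root contributes to $U$ a factor at most $C+C\int_1^{\bar\Lambda_i}t^{-1/m_i}dt$. A conjugate pair contributes at most $C+C\int_1^{\bar\Lambda_i}t^{1-2/m_i}dt$. Hence
\begin{equation}\label{U}
U(\theta)\le H^C\prod_i\bar\Lambda_i^{\,1-1/m_i}.
\end{equation}

To prove \eqref{out} it suffices to show that
\begin{equation}\label{seq}
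\liminf\frac{-2\ln\P_\theta(\cA)}{H|\theta-\theta_0|_Q^2}\ge\frac c{\kappa(\theta_0)}
\end{equation}
along every sequence $H\to\infty$, $\theta\to\bar\theta\in\R^p\cup\{\infty\}$ with $|\theta-\theta_0|\ge\ell^5/\sqrt H$. Since $G\succeq cHQ$, on $\cA$ we have $T^2\ge(c-o(1))H|\theta-\theta_0|_Q^2\ge\ell^{10}/C$. So the factors $e^{C\ell^2}$ and $(1+T)^p$ in \eqref{key} are negligible.

The factor $U$ is negligible if $\bar\theta=\theta_0$, by \eqref{U} with $m_i=1$. Because $\ln U\le Cn_H$, it is also negligible if $\bar\theta=\infty$, or if $\theta_0\in\Theta_2$ and $\bar\theta\ne\theta_0$. In these cases the lower limit is at least $c$.

There remains the case where $\theta_0\in\Theta_1$ and $\bar\theta\ne\theta_0$ is finite. We use $G\succeq cH(D+I/\ell)^{-1}$ and \eqref{Dinv}. If $\bar\theta\notin\cL$, then $T^2/H\to\infty$ uniformly on $\cA$, and the lower limit is infinite. If $\bar\theta\in\cL$, then together with \eqref{U} we get
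$$
\frac{T^2}H\ge\frac{c\,\cI(\bar\theta)}{\gamma(\theta_0)}-o(1),\qquad\frac{\ln U}H\le\frac{c\,J(\bar\theta)}{\gamma(\theta_0)}+o(1).
$$
Now \eqref{seq} follows from \eqref{key} and \eqref{kappa}.
\end{proof}

\section{Proofs}\label{sec:pr}

\subsection{Proof of Theorem~\ref{th1}}

Suppose that $\P_\theta(G_\tau\not\succeq HQ)>0$. Considering rational vectors, we find $v\in\R^p$ and $\delta,C>0$ for which the event
$$
F=\Bigl\{|v|^2_{G_\tau}\le(1-\delta)H|v|_Q^2,\ \ \Bigl|\sum_{k\le\tau}v^\top X_k\xi_k\Bigr|\le C,\ \ |\theta^*-\theta|\le C\Bigr\}
$$
has positive $\P_\theta$-probability, and $v\neq0$. A change of measure gives, for $s>0$,
$$
\P_{\theta+sv}(F)\ge\P_\theta(F)\exp\bigl(-Cs-(1-\delta)s^2H|v|_Q^2/2\bigr).
$$
The normal law of $\theta^*$ gives $\P_{\theta+sv}(F)\le\exp(-s^2H|v|_Q^2/2+O(s))$. These bounds are incompatible as $s\to\infty$. \qed

\subsection{Proof of Proposition~\ref{two}}

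Clearly $J\ge0$, and $J=0$ if there is no explosive root. Let $\theta\in\Theta_1$, $\theta'\in\cL$ and $\Sigma=\sum(m_i-1)\ln|\rho_i|$. Then $2J\le\Sigma$. After cancellation, $f_{\theta'}/f_\theta$ is a ratio of monic polynomials of equal degree, and its denominator is stable. Its mean over the unit circle is therefore $1$. By Jensen's formula, the mean of $\ln|f_{\theta'}/f_\theta|$ is at least $\Sigma$. Hence
$$
\cI\ge e^{2\Sigma}-1\ge2\Sigma\ge4J,
$$
and so $\gamma/2\le\gamma_*\le\gamma$.

For $p=2$ the points of $\cL$ have roots $\mu'$ and $\rho$, and
$$
\theta'-\theta=(\mu'-\mu)(1,-\rho)^\top,\qquad\cI=\frac{(\mu'-\mu)^2}{1-\mu^2},\qquad 2J=\one\{\mu'=\rho\}\ln|\rho| .
$$
This gives \eqref{k2}. Its value tends to $2$ when $\mu=1-x$, $\rho=1+x$ and $x\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{th2}}

By Theorem~\ref{th1} we need only consider points of $\Theta_1$ with an explosive root and no unit root. Fix such a $\theta_0$ and a number $0<\lambda<1/\gamma_*(\theta_0)$. We show that
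\begin{equation}\label{ball}
\P_\theta(\tau_H\le\lambda H)\to0\quad\text{for almost every }\theta\text{ in some ball around }\theta_0 .
\end{equation}
The theorem follows from this by taking a countable subcover for each rational $\lambda$, because $t_H/H\to1/\gamma(\theta)$ in probability.

Choose $\bar\theta\in\cL(\theta_0)$ with
\begin{equation}\label{choice}
\lambda(\cI-2J)<|\bar\theta-\theta_0|_Q^2,
\end{equation}
where $\cI$ and $J$ are evaluated at $\bar\theta$. Write $f_{\bar\theta}=b(z)\prod_i(z-\rho_i(\theta_0))^{m_i}$ and $l_i=\ln|\rho_i(\theta_0)|$. Consider the tuples $s=(s_i)$ that have the same pattern of real entries and conjugate pairs as $(\rho_i(\theta_0))$. They form a real space of dimension $q$. Define $\psi(s)\in\R^p$ by
$$
f_{\psi(s)}(z)=b(z)\prod_i(z-s_i)^{m_i}.
$$
Let $B$ be the ball of radius $\e$ around $\theta_0$; the constants below do not depend on $\e$. We let $s$ range over a ball of radius $C\e$ around $(\rho_i(\theta_0))$ which contains $(\rho_i(\theta))$ in its interior for all $\theta\in B$.

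Put $n=[\lambda H]$ and let $\Omega_n$ be the event on which
\begin{align*}
\sqrt{\det G_n}&\ge\exp\Bigl(n\sum_il_i-C\e n\Bigr),\\
\int L_{\psi(s)}\,ds&\ge L_{\hth_n}\exp\Bigl(-\frac{n\cI}2-n\sum_i\frac{l_i}{m_i}-C\e n\Bigr).
\end{align*}
We claim that, for a suitable $C$, $\P_\theta(\Omega_n)\to1$ for each $\theta\in B$. The first inequality comes from Proposition~\ref{unif} and Lemma~\ref{shape}.

For the second, restrict the integral to the set where $|s_i-\rho_i(\theta)|\le|\rho_i(\theta)|^{-n/m_i}$ for all $i$. Its volume is at least $\prod_i|\rho_i(\theta)|^{-n/m_i}$. On this set $v=\psi(s)-\theta$ satisfies $|v(\rho_i(\theta))|\le C|\rho_i(\theta)|^{-n}$. Since $\|g^i\|_n=O_\P(|\rho_i(\theta)|^n)$, the explosive terms in \eqref{pf} contribute $O_\P(1)$ to $|v|_{G_n}$. The stationary variance of $\tilde v^\top Y_k$ is a smooth function of $(\theta,v)$, equal to $\cI$ at $(\theta_0,\bar\theta-\theta_0)$. Finally, $|\hth_n-\theta|^2_{G_n}=O_\P(\ln n)$. So with probability tending to one, $|\psi(s)-\hth_n|_{G_n}^2\le n(\cI+C\e)$ throughout the set. The claim now follows from \eqref{lik}.

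On $\Omega_n$ we therefore have
\begin{equation}\label{mix}
\int_{\R^p}L_\theta\,d\theta=\frac{(2\pi)^{p/2}L_{\hth_n}}{\sqrt{\det G_n}}\le Ce^{n(\cI/2-J+C\e)}\int L_{\psi(s)}\,ds .
\end{equation}
Let $F_H=\{\tau_H\le n,\ |\theta^*-\theta_0|\le2\e\}\in\cF_n$, where $\theta^*$ is the estimator of the plan. Exact normality at $\psi(s)$ gives
$$
\P_{\psi(s)}(F_H)\le\exp\bigl(-H|\bar\theta-\theta_0|_Q^2/2+C\e H\bigr).
$$
Integrate \eqref{mix} over $F_H\cap\Omega_n$. By \eqref{choice}, for small $\e$ there is $\delta>0$ such that
$$
\int_{\R^p}\P_\theta(F_H\cap\Omega_n)\,d\theta\le Ce^{-\delta H}.
$$
Summing over $H$, we see that $\P_\theta(F_H\cap\Omega_n)\to0$ for almost every $\theta$. For $\theta\in B$, both $\Omega_n$ and $\{|\theta^*-\theta_0|\le2\e\}$ have probability tending to one. This proves \eqref{ball}. \qed

\subsection{Proof of Theorem~\ref{th3}}

The plan is $H$-Gaussian by \eqref{first} and Lemma~\ref{complete}. Fix $\theta_0$. Call a level $c$, possibly depending on $H$, {\em sufficient} if for all large $H$ there is a kernel $k$, admissible at level $c$, with
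$$
\E_\theta\int k\,dx\ge1-\eta\qquad\text{whenever }|\theta-\theta_0|_\infty\le2r .
$$
This kernel may depend on $\theta_0$.

{\em Step 1: if $c$ is sufficient, then $\P_{\theta_0}(\tau_H^*\le t_{(c+\eta)H})\to1$.}
There are at most $2^p$ grid points with $\chi_u(\theta_0)>0$. For each of them, $c_u\le c+\eta$ and $\E_{\theta_0}\int k_u\,dx\ge1-\eta$. By Proposition~\ref{unif}, $\hth_{t_H}-\theta_0=O_\P(\sqrt{\ell/H})=o_\P(r)$. So $\chi_u(\hth_{t_H})-\chi_u(\theta_0)\to0$ in probability. By \eqref{dom},
$$
\E_{\theta_0}\int k_u(x)\,|\chi_u(x)-\chi_u(\theta_0)|\,dx\le\frac C{r\sqrt H}\to0 .
$$
In view of \eqref{first}, the probability that one of these points is chosen and the first stage stops is $\sum_u\chi_u(\theta_0)-o(1)=1-o(1)$.

{\em Step 2: the level $c=\ell^2/2$ is sufficient for every $\theta_0$.}
Let $\sigma=t_{cH}$, $m=\hth_\sigma$ and
$$
k(x)=(1-\eta/2)\,\phi_m(x)\,\one\{H|x-m|_Q^2\le\ell^{1/4},\ \sigma\le H^2\}.
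$$
By the remark after \eqref{linear}, the expected mass of $k$ is at least $1-\eta$ near $\theta_0$. Let $\theta$ be arbitrary and put $w=\sqrt H|m-\theta|_Q$. Where $k(x)>0$ we have
$$
\phi_m(x)/\phi_\theta(x)\le\exp(\ell^{1/8}w+w^2/2).
$$
On $\{\sigma\le H^2\}$, Proposition~\ref{unif} gives $w^2\le C(1+\nu)/\ell$, where the random variable $\nu\ge0$ satisfies $\P_\theta(\nu>t)\le Ce^{-t}$. Therefore $\E_\theta k(x)\le(1-\eta/2)(1+C\ell^{-3/8})\phi_\theta(x)$, which implies \eqref{dom}. Together with Step 1, this proves \eqref{up2}.

{\em Step 3: if $\theta_0\in\Theta_1\cup\Theta_2$, every fixed $c>\kappa(\theta_0)$ is sufficient.}
Take $\sigma$ and $\cA$ from Proposition~\ref{far}. Since $c>1$, the matrix $Q^{-1}-D/c$ is positive definite. Let $\varphi$ be the centred normal density with this covariance, and put
$$
k(x)=(1-\eta/2)\,H^{p/2}\varphi\bigl(\sqrt H(x-\hth_\sigma)\bigr)\,\one_\cA\,\one\{|x-\theta_0|\le r\ell\}.
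$$
By \eqref{in} this kernel has the required mass. It remains to check \eqref{dom} for $|x-\theta_0|\le r\ell=\ell^3/\sqrt H$.

If $|\theta-\theta_0|\ge\ell^5/\sqrt H$, then $\phi_\theta(x)\ge\exp(-(1+o(1))H|\theta-\theta_0|_Q^2/2)$, uniformly in $\theta$ and $x$. Since $\E_\theta k(x)\le H^p\P_\theta(\cA)$, the inequality \eqref{dom} follows from \eqref{out}.

If $|\theta-\theta_0|<\ell^5/\sqrt H$, we apply Proposition~\ref{local} with $cH$ in place of $H$. Outside an event of probability $\exp(-H^\delta)$, the vector $\sqrt H(\hth_\sigma-\theta)$ is within $H^{-\delta}$ of an $\cN(0,D/c)$ vector. For $|e|\le H^{-\delta}$ and every $w\in\R^p$ we have
$$
\varphi(w+e)\le(1+CH^{-\delta/2})\varphi(w)+C\exp(-H^\delta/C),
$$
as one sees by treating $|w|\le H^{\delta/2}$ and $|w|>H^{\delta/2}$ separately. The convolution of $\varphi$ with $\cN(0,D/c)$ is $\cN(0,Q^{-1})$. Hence
$$
\E_\theta k(x)\le(1-\eta/2)(1+CH^{-\delta/2})\phi_\theta(x)+H^p\exp(-H^\delta/C).
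$$
Here $\phi_\theta(x)\ge\exp(-C\ell^{10})$, so \eqref{dom} holds for large $H$.

{\em Step 4: comparison with $t_H$.}
For $\theta_0\in\Theta_1$ we have $t_{cH}/t_H\to c$ in probability, and \eqref{up1} follows from Steps 1 and 3.

Let $\theta_0\in\Theta_2$, with unit root $\rho$. Then $|g_{k+1}|=|\sum_{j\le k}\rho^{-j}\xi_j|$. By the invariance principle, $N_{[s\sqrt H]}/H$ converges in law, as a process, to $\int_0^s|B_t|^2dt$, where $B$ is a real or planar Brownian motion. The limit is continuous, strictly increasing and unbounded, so it has a continuous inverse $\varsigma$. By \eqref{Nt}, $t_{cH}/t_H$ converges in law to $\varsigma(c/\gamma)/\varsigma(1/\gamma)$. This ratio tends to $1$ as $c\downarrow1$, which gives \eqref{up1}.

Let $\theta_0\in\Theta_3$. The matrices $A^{-n}V_n(A^{-n})^\top$ converge to a positive definite limit. By Proposition~\ref{unif}, $n^{-1}\ln\lambda_{\min}(G_n)\to2\ln\min|\rho|>0$ a.s., the minimum being over the roots (see also \cite{LW}). Hence $t_{H\ell^2}/t_H\to1$, and \eqref{up1} follows from \eqref{up2}. \qed

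\subsection{Proof of Theorem~\ref{th4}}

Fix $\mu$ and put $v_k=y_k-\mu y_{k-1}$, so that $v_k=\rho v_{k-1}+\xi_k$. Let $s_k=\sum_{j\le k}v_{j-1}^2$ and $\widehat\rho_k=s_k^{-1}\sum_{j\le k}v_{j-1}v_j$. We use the recursive residuals \cite{BDE}
$$
e_k=(v_k-\widehat\rho_{k-1}v_{k-1})\sqrt{s_{k-1}/s_k},\qquad k\ge3 .
$$
Indexing the laws by their roots, let $\bar\P=\int_\R\P_{\mu,\rho}\,d\rho$. This measure is $\sigma$-finite on $\cF_2$. The posterior law of $\rho$ given $\cF_{k-1}$ is $\cN(\widehat\rho_{k-1},1/s_{k-1})$. So under $\bar\P$ the variable $e_k$ is standard normal given $\cF_{k-1}$. The exponential martingale inequality and \eqref{pred} give, for each $j\ge0$,
$$
\bar\P\Bigl(\Bigl|\sum_{k\ge3}W_ke_{k+j}\Bigr|>j+\ln H\ \Big|\ \cF_2\Bigr)\le4e^{-(j+\ln H)^2/4}.
$$
These bounds are summable over $j$ and $H$. By the Borel--Cantelli lemma, for almost every $\rho$ and $\P_{\mu,\rho}$-a.s.,
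\begin{equation}\label{future}
\Bigl|\sum_{k\ge3}W_ke_{k+j}\Bigr|\le j+\ln H\qquad\text{for all large }H\text{ and all }j\ge0 .
\end{equation}

Fix such a $\rho$ with $|\rho|>1$. We have $v_k=\rho^kv_\infty-\sum_{j\ge1}\rho^{-j}\xi_{k+j}$, where $v_\infty\ne0$ a.s. Substitution shows that a.s.\ $\mathrm{sign}(\rho)\,e_k-\tilde e_k$ tends to zero exponentially fast, where
$$
\tilde e_k=\frac1\rho\Bigl(\xi_k-(\rho^2-1)\sum_{j\ge1}\rho^{-j}\xi_{k-j}\Bigr)=\frac{1-\rho B}{\rho-B}\,\xi_k
$$
and $B$ is the lag operator. The stable component $z_k=y_k-\rho y_{k-1}$ equals $(1-\mu B)^{-1}\xi_k$. Inverting the filter above on the unit circle and using partial fractions, we obtain
$$
z_{k-1}=\widehat z_{k-1}-\frac{\rho^2-1}{\rho-\mu}\sum_{j\ge0}\rho^{-j-1}\tilde e_{k+j},\qquad
\widehat z_k=\frac\alpha{1-\mu B}\,\tilde e_k,\qquad\alpha=\frac{1-\mu\rho}{\rho-\mu}.
$$
The filter defining $\tilde e$ has modulus one on the circle. Hence $n^{-1}\sum_{k\le n}\widehat z_k^{\,2}\to\alpha^2/(1-\mu^2)$ a.s.

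Let $w=(1,-\rho)^\top$. Then $Kw=\sum W_kz_{k-1}$, and \eqref{pred} and \eqref{future} give
$$
\sqrt H\,|w|_Q\le|Kw|\le\Bigl(\sum_{k\le\tau_H}\widehat z_{k-1}^{\,2}\Bigr)^{1/2}+O(\ln H)\qquad\text{a.s.}
$$
Since $1/\gamma(\theta)=(1-\mu^2)|w|_Q^2$, we conclude that $\liminf\gamma(\theta)\tau_H/H\ge\alpha^{-2}$ a.s. Proposition~\ref{local} and Fubini's theorem complete the proof. \qed

\section{Numerical examples}\label{sec:nu}

For $p=2$, the table gives the exact factor \eqref{k2} and the lower bound of Theorem~\ref{th4}, both computed from the formulas.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$(\mu,\rho)$&$(0,2)$&$(0.5,1.1)$&$(0.5,1.5)$&$(0.9,1.1)$\\\hline
$\kappa$&1.21&1.25&1.44&1.83\\\hline
predictable weights&4&1.78&16&400\\\hline
\end{tabular}
\end{center}

\section{Appendix}

\subsection{Completion of a Gaussian martingale}

The following fact is classical; compare \cite{KV}.

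\begin{lemma}\label{gauss}
Let the vectors $W_k$ be $\cF_{k-1}$-measurable, and suppose that $\sum_kW_kW_k^\top\preceq S$ for a nonrandom matrix $S$. If $\zeta_0$ is an independent standard normal vector, then
$$
\sum_kW_k\xi_k+\Bigl(S-\sum_kW_kW_k^\top\Bigr)^{1/2}\zeta_0\sim\cN(0,S).
$$
\end{lemma}

\begin{proof}
The process $\exp\bigl(i\sum_{k\le n}t^\top W_k\xi_k+\frac12\sum_{k\le n}(t^\top W_k)^2\bigr)$ is a bounded martingale with mean one. Integrating first over $\zeta_0$, we find that the characteristic function equals $\exp(-t^\top St/2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{complete}}

We construct the stages by induction, the given kernel being stage $1$. Let $E_j$ be the event that the first $j$ stages do not stop, and let $\pi_j(\theta)=\P_\theta(E_j)$. Let $b_\theta^j$ be $\phi_\theta$ minus the total output density of these stages, so that $\int b^j_\theta\,dx=\pi_j(\theta)$. Assume that the kernels used so far are bounded, that their stopping times are finite under every $\P_\theta$, and that
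$$
b_\theta^j\ge\eta_j\phi_\theta\qquad\text{for all }\theta,\text{ with some }\eta_j>0 .
$$

By Scheff\'e's lemma, the law of the data up to such a stopping time is continuous in $\theta$ in total variation. So $\pi_j$ is continuous, and $\theta\mapsto b_\theta^j$ is continuous in the uniform norm. The same holds for the probability densities $s_\theta=b_\theta^j/\pi_j(\theta)$, which satisfy $\eta_j\phi_\theta\le s_\theta\le\phi_\theta/\eta_j$.

Choose $R$ such that $\int_{|x|\le R}s_m\,dx\ge1/2$ for all $|m|\le j$. Then choose $\delta>0$ such that $s_m(x)\le2s_\theta(x)$ whenever $|m|\le j$, $|m-\theta|\le\delta$ and $|x|\le R$.

For $h>0$, let $\sigma$ be the first $n\ge3$ after the stopping time of stage $j$ with $\lambda_{\min}(G_n)\ge h\ln n$. It is finite by \eqref{linear}. Put $m=\hth_\sigma$. Proposition~\ref{unif} gives
\begin{equation}\label{tail}
\P_\theta(|m-\theta|>t)\le C\exp(-ht^2/C)\qquad\text{for all }\theta\in\R^p,\ t>0 .
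\end{equation}
At time $\sigma$ we apply the bounded kernel
$$
k(x)=\tfrac14\,s_m(x)\,\one\{|m|\le j,\ |x|\le R\}\,\one_{E_j}.
$$
For $|x|\le R$, splitting according to whether $|m-\theta|\le\delta$, we get
$$
\E_\theta k(x)\le\tfrac12b_\theta^j(x)+C_j\exp\bigl(-h\max(\delta,|\theta|-j)^2/C\bigr),
$$
where $C_j$ does not depend on $h$. For these $x$ we also have
$$
b_\theta^j(x)\ge\exp\bigl(-C_j(1+|\theta|^2)\bigr),\qquad\max(\delta,|\theta|-j)^2\ge(1+|\theta|^2)/C_j .
$$
So for large $h$ we have $\E_\theta k\le\frac34b_\theta^j$ for all $\theta$ and $x$. The induction continues with $\eta_{j+1}=\eta_j/4$.

Take $h$ also so large that the bound \eqref{tail} at $t=1$ is at most $\eta_j/2$, and hence at most $\pi_j(\theta)/2$. For $|\theta|\le j-1$, stage $j+1$ then stops with probability at least $\pi_j(\theta)/16$. Therefore $\pi_j(\theta)\to0$ for every $\theta$, and the plan stops a.s. Its output density is at most $\phi_\theta$ and has total mass one, so it equals $\phi_\theta$. \qed

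\end{document}
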